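\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,mathtools,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dtau}{\,\frac{d\tau}{\tau^2}}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\tr}{tr}

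\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\sloppy
\title{Sharp Bounds for Greedy Adaptive Compression in Signal-Plus-Noise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines the worst-case performance of the greedy policy for compressing noisy observations of a Gaussian signal with matrices of bounded spectral norm. Liu, Chong, and Scharf showed that, for scalar measurements, this policy maximizes the net information gain when the prior eigenvalues satisfy certain arithmetic conditions. We impose no condition on the eigenvalues and allow vector measurements. In stationary white noise, the greedy policy always obtains more than $96\%$ of the optimal gain. When the measurement noise is colored and varies arbitrarily with time, it always obtains more than $83.5\%$. In both cases we identify the best possible constant and give examples that approach it.
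\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $\bx\in\real^N$ be a Gaussian signal with positive definite covariance $\bP_0$, sent through a channel $\bH\in\real^{K\times N}$ of rank $N$. At stages $k=1,\ldots,m$ a sensor records
\begin{equation}\label{model}
\by_k=\bA_k(\bH\bx+\bn_k)+\bw_k\in\real^{L_k}.
\end{equation}
Here $\bn_k\sim\Nc(\bzero,\sigma_{n,k}^2\bI_K)$ is channel noise, possibly zero, and $\bw_k\sim\Nc(\bzero,\bR_k)$ is measurement noise with any positive definite covariance. The signal and all noise vectors are independent. The sensor selects the $L_k\times K$ compression matrix $\bA_k$ after seeing $\by_1,\ldots,\by_{k-1}$, subject to the spectral norm constraint
\begin{equation}\label{norm}
\|\bA_k\|\le 1.
\end{equation}
For scalar measurements, (\ref{norm}) confines the compression vector to the Euclidean unit ball. We call the model \emph{stationary white} if $L_k=L$, $\sigma_{n,k}=\sigma_n$, and $\bR_k=\sigma_w^2\bI_L$ for all $k$, and we then write $\sigma^2:=\sigma_n^2+\sigma_w^2$.

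Write $H_k$ for the entropy of the posterior distribution of $\bx$ after stage $k$. A \emph{greedy policy} maximizes $H_{k-1}-H_k$ at every stage, whereas an \emph{optimal policy} maximizes the \emph{net information gain} $H_0-H_m$. Their net information gains are denoted by $H_G$ and $H_O$. All logarithms are natural.

This problem was posed by Liu, Chong, and Scharf \cite{LCS}. For the stationary white model with $L=1$, they proved that $H_G=H_O$ if the leading eigenvalues of $\bH\bP_0\bH^T$ satisfy an integrality condition and $m$ satisfies a divisibility condition. They also showed by example that $H_G<H_O$ can occur, and asked how large the advantage of an optimal policy can be. Three questions are therefore natural. What fraction of $H_O$ does the greedy policy retain when the arithmetic conditions fail? Does the fraction decrease for vector measurements? What happens when the noise is colored or changes with time?

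We answer all three with sharp constants. In the stationary white model, the infimum of $H_G/H_O$ is the same number $\rho_w\approx0.961$ for every $L$. Over all instances of (\ref{model})--(\ref{norm}), the infimum is $\rho\approx0.8357$. The corresponding guarantees from submodularity are $1-1/e$ and $1/2$.

Section~\ref{gp} reduces the greedy policy to a block-filling process and reviews earlier work. Section~\ref{op} collects the facts we need about optimal policies. Section~\ref{main} states the two theorems, and Section~\ref{examples} gives the examples that make them sharp. The lower bounds are proved in the appendices.

\section{Greedy Policy}\label{gp}
\subsection{Preliminaries}

Write $\bH\bP_0\bH^T=\bV\diag(\lambda_1,\ldots,\lambda_N)\bV^T$, where $\lambda_1\ge\cdots\ge\lambda_N>0$ and $\bV\in\real^{K\times N}$ has orthonormal columns. The vector $\bx':=\bV^T\bH\bx$ is an invertible linear function of $\bx$, and $\bH\bx=\bV\bx'$. Its prior inverse covariance is
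\[
\bB:=\diag(b_1,\ldots,b_N),\qquad b_i:=1/\lambda_i .
\]
Stage $k$ adds to the inverse covariance the matrix
\[
\bX_k:=\bV^T\bA_k^T(\sigma_{n,k}^2\bA_k\bA_k^T+\bR_k)^{-1}\bA_k\bV,
\]
and therefore
\begin{equation}\label{gain}
H_0-H_m=\frac12\log\frac{\det(\bB+\bX_1+\cdots+\bX_m)}{\det\bB}.
\end{equation}
This holds for every realization of the measurements. Hence $H_O$ is the maximum of (\ref{gain}) over deterministic sequences $\bA_1,\ldots,\bA_m$.

Let $r_{k,1}\le\cdots\le r_{k,L_k}$ be the eigenvalues of $\bR_k$. For $1\le j\le N$, put
\[
s_{k,j}:=\begin{cases}(\sigma_{n,k}^2+r_{k,j})^{-1},&j\le L_k,\\ 0,&j>L_k.\end{cases}
\]

\begin{lem}\label{feasible}
Under (\ref{norm}), the $j$th largest eigenvalue of $\bX_k$ is at most $s_{k,j}$. Every symmetric matrix with eigenvalues $s_{k,1},\ldots,s_{k,N}$ equals $\bX_k$ for some $\bA_k$ satisfying (\ref{norm}).
\end{lem}
\begin{IEEEproof}
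Let $\bY=\bA_k^T\bR_k^{-1}\bA_k$. Its nonzero eigenvalues are those of $\bR_k^{-1/2}\bA_k\bA_k^T\bR_k^{-1/2}\preceq\bR_k^{-1}$. We have $\bX_k=\bV^T\bY(\bI+\sigma_{n,k}^2\bY)^{-1}\bV$, so the first claim follows from the monotonicity of $y/(1+\sigma_{n,k}^2y)$ and eigenvalue interlacing.

For the second claim, let $\bu_1,\ldots,\bu_N$ be an orthonormal basis of $\real^N$, and let $\be_j$ be orthonormal eigenvectors of $\bR_k$ for the $r_{k,j}$. Then $\bA_k=\sum_{j\le\min(L_k,N)}\be_j(\bV\bu_j)^T$ gives $\bX_k=\sum_js_{k,j}\bu_j\bu_j^T$.
\end{IEEEproof}

We also use the following classical result.

\begin{lem}\label{lidskii}
Let $\bM$ and $\bX$ be symmetric, with eigenvalues $0<\mu_1\le\cdots\le\mu_N$ and $p_1\ge\cdots\ge p_N\ge0$, respectively. Then
\[
\det(\bM+\bX)\le\prod_{j=1}^N(\mu_j+p_j),
\]
with equality if and only if the eigenvalues of $\bM+\bX$ are the numbers $\mu_j+p_j$.
\end{lem}

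The inequality is Fiedler's \cite{Fie}. Both assertions follow from the strict concavity of the logarithm and Lidskii's theorem \cite[Sec.~III.4]{Bha}, which says that the spectrum of $\bM+\bX$ majorizes $(\mu_j+p_j)_j$.

\subsection{Block-Filling with Vector Measurements}

The next process extends the block-filling picture of \cite{LCS}, in which each stage supplies a single block of fixed size. There are $N$ \emph{channels}, and channel $i$ starts at height $h_i(0)=b_i$. At each time $k=0,\ldots,m$, rank the channels by increasing height $h_i(k)$, breaking ties by index. At stage $k$, the channel ranked $j$th at time $k-1$ receives a block of size $s_{k,j}$. Denote by $\xi_{k,i}$ the size of the block that channel $i$ receives, so that
\[
h_i(k)=h_i(k-1)+\xi_{k,i}.
\]
The final heights are $h_i:=h_i(m)$.

By Lemmas~\ref{feasible} and~\ref{lidskii} and induction on $k$, the inverse covariance after $k$ stages of any greedy policy has eigenvalues $h_1(k),\ldots,h_N(k)$. So, however the policy resolves ties,
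\begin{equation}\label{HG}
H_G=\frac12\sum_{i=1}^N\log\frac{h_i}{b_i}.
\end{equation}
Multiplying all the $b_i$ and $s_{k,j}$ by one positive constant changes neither (\ref{gain}) nor (\ref{HG}).

\subsection{Earlier Guarantees}

Two sufficient conditions for $H_G=H_O$ are given in \cite{LCS}, both for scalar measurements. Theorem~4 there restricts the compression vectors to eigenvectors of $\bH\bP_0\bH^T$. Theorem~5 allows the whole unit ball but restricts the eigenvalues; we return to it in Remark~\ref{exact}. Braun, Pokutta, and Xie \cite{BPX} study the same eigenvector rule and bound the number of measurements, or the power, that it needs to reach a given accuracy.

General ratio bounds come from the submodularity of the log-determinant (see, e.g., \cite{SBV}). They give $H_G\ge(1-1/e)H_O$ when all stages are alike \cite{NWF}, and $H_G\ge H_O/2$ when the stages differ \cite{FNW}. Refinements based on curvature and string submodularity are developed in \cite{ZCPM,LCP15,LCP17} and applied there to a family of diagonal measurement matrices. The curvature bounds depend on the instance, and string submodularity in that application requires nondecreasing noise variances \cite{ZCPM}. These methods apply to general constraint sets. Ours use the rotational symmetry of (\ref{norm}) and do not involve submodularity.

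\section{Optimal Policy and Its Relaxation}\label{op}

By Lemma~\ref{feasible} and the monotonicity of the determinant, $H_O$ is the maximum of (\ref{gain}) over symmetric matrices $\bX_k$ whose eigenvalues are exactly $s_{k,1},\ldots,s_{k,N}$. For scalar measurements this is the optimal frame completion problem, which was solved in \cite{MRS,FMP}. Kleywegt, Milz, Singh, and Xie \cite{KMSX} give an efficient algorithm for vectors in the unit ball. We will not need a formula for $H_O$ in the vector case.

In the stationary white model, rescale so that the nonzero blocks have size one and $b_i=\sigma^2/\lambda_i$. We may assume $L\le N$, because a larger $L$ gives the same $s_{k,j}$ as $L=N$. Each $\bX_k$ is then an orthogonal projection of rank $L$. Put $q:=\min(mL,N)$. For an optimal policy, the eigenvalues $p_1\ge\cdots\ge p_N$ of $\sum_k\bX_k$ vanish beyond index $q$, and Lemma~\ref{lidskii} gives
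\begin{equation}\label{relax}
H_O\le\frac12\sum_{i=1}^q\log\frac{b_i+p_i}{b_i},\qquad 0\le p_i\le m,\qquad\sum_{i=1}^qp_i=mL.
\end{equation}
In the other direction, we use a known consequence of the Schur--Horn theorem (see \cite[Cor.~1.3]{KMSX}).

\begin{lem}\label{schur}
A positive semidefinite matrix with trace $m$ and rank at most $m$ can be written as $\sum_{k=1}^m\ba_k\ba_k^T$ with unit vectors $\ba_k$.
\end{lem}

\begin{rem}\label{exact}
Let $L=1$. By (\ref{relax}) and Lemma~\ref{schur}, $H_O$ is the value of the water-filling allocation $p_i=(\mu-b_i)^+$, $i\le q$, where $\mu$ is fixed by $\sum_ip_i=m$. By strict concavity this is the only optimal allocation. The greedy allocation is integral and supported on the first $q$ channels, so $H_G=H_O$ forces all the $p_i$ to be integers. If exactly $r$ of them are positive, this means that the numbers $n_k:=\sigma^2(1/\lambda_{k+1}-1/\lambda_k)$, $k<r$, are integers and that $r$ divides $m-\sum_{k<r}kn_k$. This is the condition of \cite[Thm.~5]{LCS}, where the difference of reciprocals is printed with the opposite sign. That condition is therefore also necessary, and a result covering further priors has to allow $H_G<H_O$.
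\end{rem}

\section{How Close Greedy Is to Optimal}\label{main}

For $0<z<1$ and $0<\theta<1$, define
\begin{align*}
G(z,\theta)&:=\theta\log(1+z)-(1-\theta)\log(1-z),\\
U(z,\theta)&:=\log(1+\theta z)-(1-\theta)\log(1-z),
\end{align*}
and let
\begin{equation}\label{rhow}
\rho_w:=\inf_{z,\theta}\frac{G(z,\theta)}{U(z,\theta)}.
\end{equation}

\begin{thm}\label{white}
In the stationary white model, $H_G\ge\rho_wH_O$ for every prior, channel, noise level, and horizon. For each fixed $L\ge1$, the constant $\rho_w$ is the largest with this property. Moreover,
\[
0.9605<\rho_w<0.9610.
\]
\end{thm}
\begin{IEEEproof}
The bounds are proved in Appendix~\ref{appA}, and sharpness in Section~\ref{exwhite}.
\end{IEEEproof}

\begin{rem}
For $L=1$, Theorem~\ref{white} also covers channel noise with any fixed covariance $\bR_{nn}$. The map $\ba\mapsto\bc=\ba/(\ba^T\bR_{nn}\ba+\sigma_w^2)^{1/2}$ sends the unit ball onto the ellipsoid $\bc^T(\bR_{nn}+\sigma_w^2\bI)\bc\le1$. So the model is equivalent to one with channel $(\bR_{nn}+\sigma_w^2\bI)^{-1/2}\bH$, no channel noise, and unit measurement noise.
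\end{rem}

For the general model, let $\zeta\in(0.268,0.269)$ solve
\begin{equation}\label{zeta}
1-\zeta+2\kappa\log\zeta=\gamma\log\gamma,\qquad\text{where }\kappa:=\zeta(1-\zeta),\quad\gamma:=1+\kappa.
\end{equation}
A solution exists because the left side minus the right side exceeds $10^{-3}$ at $0.268$ and is below $-10^{-4}$ at $0.269$. The next theorem holds for any solution in this interval, and so implies that there is only one. Note that $0.196<\kappa<0.197$.

\begin{thm}\label{general}
For every instance of (\ref{model})--(\ref{norm}),
\[
H_G\ge\rho H_O,\qquad\rho:=\frac1\gamma\approx0.8357.
\]
The constant $\rho$ cannot be increased, even for scalar measurements without channel noise.
\end{thm}
\begin{IEEEproof}
The bound is proved in Appendix~\ref{appB}, and sharpness in Section~\ref{exgeneral}.
\end{IEEEproof}

The greedy policy uses neither the horizon nor the future noise covariances. Both theorems therefore hold at all horizons simultaneously, against competitors that know these data in advance.

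\section{When Greedy Is Farthest from Optimal}\label{examples}

In both examples $\bH=\bI$, there is no channel noise, and $\bP_0=\bB^{-1}$.

\subsection{An Example with Stationary White Noise}\label{exwhite}

Fix $L$, $z\in(0,1)$, and a rational $\theta\in(0,1)$, and choose $m$ so that $\theta m$ is an integer. Let $N=mL$, $\sigma_w=1$, and $b=1/z-1$. Give $(1-\theta)N$ channels the initial height $b$ and the remaining $\theta N$ channels the initial height $b+1$.

In its first $(1-\theta)m$ stages, the greedy policy raises the low channels to $b+1$. It then raises $\theta N$ channels to $b+2$. Thus
\[
2H_G=N\Big[(1-\theta)\log\frac{b+1}{b}+\theta\log\frac{b+2}{b+1}\Big]=N\,G(z,\theta).
\]

For a better policy, split the channels into $L$ groups of size $m$, each containing $(1-\theta)m$ low channels. On one group, take the diagonal matrix with entry $1+\theta$ at the low channels and $\theta$ at the others. Its trace is $m$, so by Lemma~\ref{schur} it is a sum of $m$ rank-one projections. At stage $k$, use the $k$th projection in each of the $L$ groups. The final inverse covariance is $(b+1+\theta)\bI$, and hence
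\[
2H_O\ge N\,U(z,\theta).
\]
By continuity in $\theta$, no constant larger than $\rho_w$ is possible in Theorem~\ref{white}.

\subsection{An Example with Time-Varying Noise}\label{exgeneral}

Take scalar measurements, $N=m\ge2$, $b_1=\zeta$, and $b_2=\cdots=b_m=1$. Choose the noise variances so that
\[
s_{1,1}=\cdots=s_{m-1,1}=\frac{1-\zeta}{m-1},\qquad s_{m,1}=\frac1\zeta-\zeta.
\]
The greedy policy uses the small blocks to raise channel 1 to height one. The last block then raises a channel to $1+1/\zeta-\zeta=\gamma/\zeta$. Thus $2H_G=\log\gamma-2\log\zeta$.

An alternative is to put one small block in each of the channels $2,\ldots,m$ and the large block in channel 1. This gives
\[
2H_O\ge(m-1)\log\Big(1+\frac{1-\zeta}{m-1}\Big)-2\log\zeta.
\]
As $m\to\infty$, the right side tends to $1-\zeta-2\log\zeta$, which equals $\gamma(\log\gamma-2\log\zeta)$ by (\ref{zeta}). So no constant larger than $1/\gamma$ is possible in Theorem~\ref{general}.

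The greedy policy loses here because it spends the weak measurements on the direction where the strong measurement would have been most useful. Many small items followed by a large one is also the standard bad input for list scheduling \cite{Gra}.

\appendices
\section{Proof of Theorem \ref{white}}\label{appA}

In both appendices we write
\[
\phi(y):=y-1-\log y.
\]
This function is nonnegative, decreasing on $(0,1]$, and increasing on $[1,\infty)$.

\subsection{The Ratio Bound}

We use the normalization of Section~\ref{op} and disregard blocks of size zero, so there are $mL$ unit blocks. The \emph{bottom} and \emph{top} of a block are the heights of its channel just before and just after it is added. The channels that receive a block form an initial segment of $1,\ldots,N$, so they are among the first $q$.

Let $\ell(k)$ be the $L$th smallest height at time $k$, and put $\ell:=\ell(m-1)$. Since $\ell(k-1)\le\ell(k)\le\ell(k-1)+1$, we have two facts.
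\begin{itemize}
\item Every block has bottom at most $\ell$.
\item A channel that misses some stage has final height at least $\ell$. Indeed, if $k$ is the last stage it misses, its final height is at least $\ell(k-1)+m-k\ge\ell$.
\end{itemize}

Give each block the \emph{label} $t:=\max(\ell,\text{top})$. Labels exceed one and lie in $[\ell,\ell+1]$. A block that is not the uppermost in its channel has label $\ell$. Let $\EX$ denote the average over the $mL$ blocks, and put $\nu:=\EX t\ge\ell$. The sum (\ref{HG}) telescopes over the blocks of each channel, and $t/(t-1)$ is decreasing, so
\begin{equation}\label{A1}
2H_G\ge mL\,\EX\log\frac{t}{t-1}.
\end{equation}

Let $v_i:=b_i+p_i$, with $p_i$ as in (\ref{relax}). Since $\sum_{i\le q}v_i=\sum_{i\le q}h_i$,
\[
2(H_O-H_G)\le\sum_{i=1}^q\delta_i,\qquad\delta_i:=\log\frac{v_i}{h_i}-\frac{v_i-h_i}{\nu}.
\]
The function $\log v-v/\nu$ increases up to $v=\nu$ and decreases afterwards. In particular, $\delta_i\le\phi(h_i/\nu)$. There are three kinds of channels $i\le q$.
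\begin{itemize}
\item The channel receives a block and $h_i\ge\ell$. Then $\delta_i\le\phi(t/\nu)$, where $t=h_i$ is the label of its uppermost block.
\item The channel receives a block and $h_i<\ell$. Then it misses no stage, so $v_i\le b_i+m=h_i<\nu$ and $\delta_i\le0$.
\item The channel receives no block. Then $v_i\ge h_i\ge\ell$. If $h_i\ge\nu$ then $\delta_i\le0$, and otherwise $\phi(h_i/\nu)\le\phi(\ell/\nu)$. Either way, $\delta_i\le\phi(\ell/\nu)$.
\end{itemize}
Because $q\le mL$, the number of channels of the third kind is at most the number of blocks that are not uppermost, and those blocks have label $\ell$. Therefore
\begin{equation}\label{A2}
2(H_O-H_G)\le mL\,\EX\phi(t/\nu).
\end{equation}

By (\ref{A1}) and (\ref{A2}), it suffices to prove
\begin{equation}\label{A3}
\EX\phi(t/\nu)\le\Big(\frac1{\rho_w}-1\Big)\EX\log\frac t{t-1}.
\end{equation}
For fixed $\nu$, both sides are linear in the distribution of $t$. The distributions with mean $\nu$ on the finite set of labels form a polytope whose vertices have at most two atoms. So we need only check (\ref{A3}) for such distributions. Note that $\rho_w\le1$, because $G\le U$.

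With one atom, the left side is zero. Otherwise, let the atoms be $t_1<t_2$, with masses $1-\theta$ and $\theta$, and put $z:=(t_2-t_1)/t_1$. The left side of (\ref{A3}) equals
\[
\log(1+\theta z)-\theta\log(1+z)=U(z,\theta)-G(z,\theta).
\]
From $t_2-t_1\le1<t_1$ we get $z\le1/t_1<1$, and also
\[
\frac{t_1}{t_1-1}\ge\frac1{1-z},\qquad\frac{t_2}{t_2-1}\ge\frac{t_2}{t_1}=1+z.
\]
Hence $\EX\log(t/(t-1))\ge G(z,\theta)$, and (\ref{A3}) follows from (\ref{rhow}).

\subsection{The Numerical Bounds}

At $(z,\theta)=(0.69,0.56)$ we have $G<0.80918$ and $U>0.84202$, so $\rho_w<0.9610$.

For the lower bound, fix $z$ and put $f_+:=\log(1+z)$ and $f_-:=-\log(1-z)$. Then
\[
U-G=\theta(1-\theta)\psi(\theta),\qquad\psi(\theta):=\int_0^z\frac{s\,ds}{(1+s)(1+\theta s)}.
\]
The Cauchy--Schwarz inequality gives $2(\psi')^2\le\psi\psi''$, so $1/\psi$ is concave. Using this, and Cauchy--Schwarz once more,
\begin{align}
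\frac G{U-G}&\ge\Big(\frac{f_-}\theta+\frac{f_+}{1-\theta}\Big)\Big(\frac\theta{\psi(1)}+\frac{1-\theta}{\psi(0)}\Big)\nonumber\\
&\ge\Big(\sqrt{f_-/\psi(1)}+\sqrt{f_+/\psi(0)}\Big)^2.\label{A4}
\end{align}
Here $\psi(0)=z-f_+$ and $\psi(1)=f_+-z/(1+z)$. On $[0,1]$,
\[
f_+-\frac{z(8+z)}{8+5z}\ge0,\qquad\frac{6z^2}{12+16z+3z^2}-\psi(1)\ge0.
\]
Indeed, both differences vanish at $z=0$, their derivatives have the signs of $4-5z$ and $8-9z$, and their values at $z=1$ are $\log2-9/13>0$ and $43/62-\log2>0$. So the right side of (\ref{A4}) is at least $S(z)^2$, where
\[
S(z):=\sqrt{f_-\Big(\frac2{z^2}+\frac8{3z}+\frac12\Big)}+\sqrt{\frac2z+\frac14}.
\]

Each radicand is a convergent sum of powers of $z$ with positive coefficients, and is thus log-convex in $\log z$. Hence $S$ is convex in $\log z$. The points $2/3$, $0.7$, $0.735$ are equally spaced in $\log z$, and
\[
S(2/3)=4.9472\ldots,\qquad S(0.7)=4.9411\ldots,\qquad S(0.735)=4.9484\ldots.
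\]
By convexity, $S\ge S(0.7)$ outside $[2/3,0.735]$, and $S\ge2S(0.7)-S(0.735)>4.933$ inside. Therefore $\rho_w\ge4.933^2/(1+4.933^2)>0.9605$.

\section{Proof of Theorem \ref{general}}\label{appB}

Let $\bM=\bB+\sum_k\bX_k$ be the final inverse covariance of an optimal policy, where $\bX_k$ has eigenvalues $s_{k,1},\ldots,s_{k,N}$. By (\ref{HG}), we must show that
\begin{equation}\label{goal}
2(H_O-H_G)\le\kappa\sum_{i=1}^N\log\frac{h_i}{b_i}.
\end{equation}
As is usual in the theory of majorization, we compare the two spectra at each threshold $\tau>0$. Put
\[
\Delta(\tau):=\sum_i(\tau-h_i)^+-\tr(\tau\bI-\bM)^+,
\]
where $\tr(\cdot)^+$ is the sum of the positive eigenvalues. For $x,y>0$ we have $\int_0^\infty[(\tau-x)^+-(\tau-y)^+]\tau^{-2}d\tau=\log(y/x)$, so
\begin{equation}\label{layer}
2(H_O-H_G)=\int_0^\infty\Delta(\tau)\dtau.
\end{equation}
Let $\ell_1\le\cdots\le\ell_N$ be the sorted final heights, and set $\ell_{N+1}:=\infty$. Clearly $\Delta(\tau)\le0$ for $\tau\le\ell_1$. The same holds for $\tau\ge\ell_N$, because $\tr\bM=\sum_ih_i$.

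We will bound $\Delta(\tau)$ by a sum of terms indexed by the channels, and then show that the terms of channel $i$ contribute at most $\kappa\log(h_i/b_i)$ to (\ref{layer}).

\subsection{Levels and Overshoots}

With scalar measurements, a channel that is used ends at most one of its own blocks above the lowest final height. This is Graham's observation on list scheduling \cite{Gra}. It fails for vector measurements, and we replace it by a statement in which each channel has its own reference level.

For $1\le n\le N$, define sets $W_m^n\subseteq W_{m-1}^n\subseteq\cdots\subseteq W_0^n$ backwards in time; superscripts $n$ are indices throughout. The set $W_m^n$ consists of the first $n$ channels in the final ranking. The set $W_{k-1}^n$ is the shortest initial segment of the ranking at time $k-1$ that contains $W_k^n$. Put
\[
c_k^n:=s_{k,|W_{k-1}^n|},\qquad C_n:=\sum_{k=1}^mc_k^n,\qquad h_i^n:=b_i+\sum_{k=1}^m\max(\xi_{k,i},c_k^n).
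\]
The sets $W_k^n$ grow with $n$, so $c_k^n$, $C_n$, and $h_i^n$ are nonincreasing in $n$. By the block-filling rule,
\begin{equation}\label{cut}
\xi_{k,i}\ge c_k^n\ \text{ if }i\in W_{k-1}^n,\qquad\xi_{k,i}\le c_k^n\ \text{ if }i\notin W_{k-1}^n.
\end{equation}
We always have $h_i\le h_i^n\le h_i+C_n$, and (\ref{cut}) gives $h_i^n=h_i$ for $i\in W_m^n$.

Let $g_i$ be the least $n$ with $i\in W_0^n$. We call $\ell_{g_i}$ the \emph{level} of channel $i$, and
\[
t_i:=h_i^{g_i}-\ell_{g_i}
\]
its \emph{overshoot}. Since $g_i$ is at most the final rank of $i$, we have $\ell_{g_i}\le h_i$ and $t_i\ge0$. Finally, put $d_n:=C_{n-1}-C_n\ge0$ for $2\le n\le N$, and $d_{N+1}:=C_N$.

\begin{lem}\label{structure}
Let $i$ be a channel and $g=g_i$. Then
\begin{enumerate}
\item[(a)] $b_i+C_g\le\ell_g$;
\item[(b)] there is a stage $k_i$ such that $t_i\le(\xi_{k_i,i}-c_{k_i}^n)^+$ for all $n\ge g$;
\item[(c)] if $g\ge2$, then $t_i\le d_g$.
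\end{enumerate}
\end{lem}
\begin{IEEEproof}
By minimality, the last member of $W_{k-1}^g$ in the ranking at time $k-1$ belongs to $W_k^g$. It receives a block of size $c_k^g$. Hence
\[
\max_{j\in W_k^g}h_j(k)\ge\max_{j\in W_{k-1}^g}h_j(k-1)+c_k^g.
\]
For $k=m$ the left side is $\ell_g$. Iterating, we obtain
\begin{equation}\label{backward}
h_j(k)+\sum_{k'>k}c_{k'}^g\le\ell_g\qquad\text{for }j\in W_k^g,\quad 0\le k\le m.
\end{equation}
The case $k=0$ is (a).

Parts (b) and (c) are trivial if $t_i=0$, so let $t_i>0$. Then $i\notin W_m^g$, since otherwise $h_i^g=h_i\le\ell_g$. Choose $k=k_i$ with $i\in W_{k-1}^g\setminus W_k^g$. By (\ref{cut}), and by (\ref{backward}) at time $k-1$,
\[
h_i^g=h_i(k-1)+\xi_{k,i}+\sum_{k'>k}c_{k'}^g\le\ell_g+\xi_{k,i}-c_k^g.
\]
Thus $t_i\le\xi_{k,i}-c_k^g$, which gives (b). If $g\ge2$, then $i\notin W_0^{g-1}$, so $\xi_{k,i}\le c_k^{g-1}$ by (\ref{cut}). Therefore $t_i\le c_k^{g-1}-c_k^g\le d_g$.
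\end{IEEEproof}

\subsection{A Bound at Each Threshold}

\begin{lem}\label{threshold}
Let $1\le n<N$ and $\ell_n<\tau<\ell_{n+1}$. Put $W:=\{i:\ell_{g_i}<\tau\}$ and $E:=\{i:\ell_{g_i}<\tau<h_i\}$. For every real $\beta$,
\begin{equation}\label{thr}
\Delta(\tau)\le\sum_{i\in E}\min\{h_i^n-\tau,\ \ell_{g_i}-\beta\}+\sum_{i\in W}(\beta-b_i-C_n)^+.
\end{equation}
\end{lem}
\begin{IEEEproof}
Observe that $W=W_0^n$ and $E=W\setminus W_m^n$. The numbers $\xi_{k,1},\ldots,\xi_{k,N}$ are the eigenvalues of $\bX_k$ in some order, so $\bX_k=\sum_i\xi_{k,i}\bu_{k,i}\bu_{k,i}^T$ for an orthonormal basis $\bu_{k,1},\ldots,\bu_{k,N}$. Therefore
\[
\bM\preceq\bB+C_n\bI+\bY,\qquad\bY:=\sum_{k,i}(\xi_{k,i}-c_k^n)^+\bu_{k,i}\bu_{k,i}^T.
\]
By (\ref{cut}), only indices $i\in W$ contribute to $\bY$, and $\tr\bY=\sum_{i\in W}(h_i^n-b_i-C_n)$.

Let $J:=\{i\in E:t_i+\beta>\tau\}$. Among the vectors supported on the coordinates in $W$, choose a subspace of dimension $|W|-|J|$ that is orthogonal to $\bu_{k_i,i}$ for every $i\in J$. Let $\bPi$ be the orthogonal projection onto it. By Lemma~\ref{structure}(b),
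\[
\tr(\bPi\bY)\le\tr\bY-\sum_{i\in J}t_i.
\]
The numbers $1-\bPi_{ii}$, $i\in W$, lie in $[0,1]$ and sum to $|J|$. Writing $Z:=\sum_{i\in W}(\beta-b_i-C_n)^+$, we get
\begin{align*}
\tr\big(\bPi(\bB+C_n\bI)\big)&=\sum_{i\in W}(b_i+C_n)-\sum_{i\in W}(1-\bPi_{ii})(b_i+C_n)\\
&\le\sum_{i\in W}(b_i+C_n)-|J|\beta+Z.
\end{align*}
Combining these estimates,
\[
\tr(\tau\bI-\bM)^+\ge\tr\big(\bPi(\tau\bI-\bM)\big)\ge\sum_{i\in W}(\tau-h_i^n)+\sum_{i\in E}(t_i+\beta-\tau)^+-Z.
\]
On the other hand, $\sum_i(\tau-h_i)^+=\sum_{i\in W_m^n}(\tau-h_i^n)$. Subtracting gives
\[
\Delta(\tau)\le\sum_{i\in E}\min\{h_i^n-\tau,\ h_i^n-t_i-\beta\}+Z.
\]
For $i\in W$ we have $n\ge g_i$, and so $h_i^n\le\ell_{g_i}+t_i$. This proves (\ref{thr}).
\end{IEEEproof}

\subsection{A Scalar Inequality}

We now introduce the function that will determine $\beta$. Direct integration shows that
\begin{equation}\label{int}
\int_\ell^\infty(u-\kappa\tau)^+\dtau=\kappa\,\phi\Big(\frac u{\kappa\ell}\Big)\qquad\text{for }u\ge\kappa\ell>0.
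\end{equation}
Put $\eta:=\gamma\log\gamma-\kappa$. From $0.196<\kappa<0.197$ we get $0<\eta<0.0183<\kappa\phi(3/2)$. So there is an $a\in(2\kappa,3\kappa)$ with $\kappa\phi(a/(2\kappa))=\eta$. Define
\[
\epsilon(\tau):=(a-\kappa\tau)^+\ind_{\{\tau>2\}},\qquad\alpha(\tau):=\kappa\tau+\epsilon(\tau).
\]
Then $\alpha$ is nondecreasing, $0\le\epsilon\le\kappa$, and $\int_1^\infty\epsilon(\tau)\tau^{-2}d\tau=\eta$ by (\ref{int}). Also define
\[
\omega(\ell):=\begin{cases}(\ell-1)/\ell,&1\le\ell\le2,\\(\ell-1)/\ell^2,&\ell>2.\end{cases}
\]

\begin{lem}\label{scalar}
For $0\le u<1$ and $1\le\ell\le\infty$,
\[
F(u,\ell):=\int_\ell^\infty(u-\alpha(\tau))^+\dtau+\omega(\ell)(u-\kappa\ell)^++\frac{\kappa u}2\ind_{\{\ell>2\}}\le-\kappa\log(1-u),
\]
where the first two terms are zero if $\ell=\infty$.
\end{lem}
\begin{IEEEproof}
Since $\kappa>0.196$,
\begin{equation}\label{lin}
u/2\le\kappa(2.5u+0.09).
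\end{equation}
The tangent lines of $-\log(1-u)$ with slopes $1$, $2.5$, and $3$ give
\begin{equation}\label{tan}
-\log(1-u)\ge\max\{u,\ 2.5u-0.6,\ 3u-0.91\}.
\end{equation}

\emph{Case 1: $\ell=1$.} If $u\ge a$, then $(u-\alpha(\tau))^+=(u-\kappa\tau)^+-\epsilon(\tau)$, so $F(u,1)=\kappa\phi(u/\kappa)-\eta$. The function $\kappa\phi(u/\kappa)+\kappa\log(1-u)$ has derivative $1-\kappa/(u(1-u))$. Its maximum on $[\zeta,1)$ is therefore attained at $u=1-\zeta$, and equals $1-\zeta-\kappa+2\kappa\log\zeta=\eta$ by (\ref{zeta}). Since $a>\zeta$, the claim follows.

If $2\kappa\le u<a$, the integrand vanishes for $\tau>2$. Then $F(u,1)=u/2-\kappa\log2\le\kappa(2.5u-0.6)$ by (\ref{lin}). If $u<2\kappa$, the convexity of $F(\cdot,1)$ and $F(0,1)=0$ give $F(u,1)\le u(1-\log2)/2\le\kappa u$. In both ranges (\ref{tan}) completes the argument.

\emph{Case 2: $1<\ell\le2$.} Here $\alpha(\tau)\le\kappa\ell$ on $[1,\ell]$, so
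\[
\omega(\ell)(u-\kappa\ell)^+\le\int_1^\ell(u-\alpha(\tau))^+\dtau.
\]
Thus $F(u,\ell)\le F(u,1)$, and Case 1 applies.

\emph{Case 3: $\ell>2$.} Let $v:=u/\ell$. If $v\le\kappa$, then $F(u,\ell)=\kappa u/2$ and we are done. Suppose that $v>\kappa$. The inequality $\log y\ge2(y-1)/(y+1)$ for $y\ge1$ gives
\[
\kappa\phi(v/\kappa)\le(v-\kappa)\frac{v-\kappa}{v+\kappa}\le(v-\kappa)v\le\frac{v-\kappa}\ell.
\]
The middle step holds because $v^2-(1-\kappa)v+\kappa$ has negative discriminant. By (\ref{int}) and $\alpha(\tau)\ge\kappa\tau$, the first term of $F$ is thus at most $(v-\kappa)/\ell$. The second term equals $(1-1/\ell)(v-\kappa)$. Using $v\le u/2$ and (\ref{lin}),
\[
F(u,\ell)\le\frac u2-\kappa+\frac{\kappa u}2\le\kappa(3u-0.91),
\]
and (\ref{tan}) applies again.
\end{IEEEproof}

\subsection{The Contribution of One Channel}

For $\tau>\ell_1$, let $C(\tau):=\sum_{n=2}^{N+1}d_n\ind_{\{\tau<\ell_n\}}$. This function is nonincreasing and equals $C_n$ on $(\ell_n,\ell_{n+1})$. Call channel $j$ \emph{active} at $\tau$ if
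\[
\ell_{g_j}<\tau<(\ell_{g_j}+t_j)/\gamma.
\]
Let $\beta(\tau)$ be the largest of $0$ and the numbers $\ell_{g_j}\big(1-\alpha(\tau/\ell_{g_j})\big)$ with $j$ active at $\tau$.

Apply Lemma~\ref{threshold} with $\beta=\beta(\tau)$, and let $i\in E$. If $i$ is active, then $\ell_{g_i}-\beta(\tau)\le\ell_{g_i}\alpha(\tau/\ell_{g_i})$. If it is not, then
\[
h_i^n-\tau\le\ell_{g_i}+t_i-\tau\le\kappa\tau\le\ell_{g_i}\alpha(\tau/\ell_{g_i}).
\]
So the minimum in (\ref{thr}) is at most $\ell_{g_i}\alpha(\tau/\ell_{g_i})$ in either case. It is also at most $h_i+C(\tau)-\tau$. From (\ref{layer}) we obtain $2(H_O-H_G)\le\sum_i(P_i+Q_i)$, where
\begin{align*}
P_i&:=\int_{\ell_{g_i}}^{h_i}\min\big\{h_i+C(\tau)-\tau,\ \ell_{g_i}\alpha(\tau/\ell_{g_i})\big\}\dtau,\\
Q_i&:=\int_{\ell_{g_i}}^\infty\big(\beta(\tau)-b_i-C(\tau)\big)^+\dtau.
\end{align*}
To prove (\ref{goal}), it remains to show that
\begin{equation}\label{one}
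P_i+Q_i\le\kappa\log(h_i/b_i)\qquad\text{for every }i.
\end{equation}

Fix $i$, and write $g=g_i$ and $h=h_i$. Both sides of (\ref{one}) are unchanged by a common rescaling of all heights and blocks, so assume that $\ell_g=1$. Put $u:=1-b_i<1$. By Lemma~\ref{structure}(a),
\begin{equation}\label{simplex}
\sum_{n=g+1}^{N+1}d_n=C_g\le u,\qquad C(\tau)=\sum_{n=g+1}^{N+1}d_n\ind_{\{\tau<\ell_n\}}\quad\text{for }\tau>1.
\end{equation}

\emph{Step 1: the term $P_i$.} We claim that
\begin{equation}\label{Pbound}
P_i\le\kappa\log h+\frac\kappa2C(2).
\end{equation}
Suppose first that $h\le2\gamma$. The minimum in $P_i$ is at most $\kappa\tau$ for $\tau\le2$, and at most $\kappa\tau+C(2)$ for $2<\tau<h$. Since $\int_2^{2\gamma}\tau^{-2}d\tau\le\kappa/2$, (\ref{Pbound}) follows.

If $h>2\gamma$, use the second entry of the minimum on $(1,h/\gamma)$ and the first on $(h/\gamma,h)$. This gives
\[
P_i\le\kappa\log\frac h\gamma+\eta+\phi(\gamma)+\frac\kappa hC(2).
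\]
Now (\ref{Pbound}) follows from $\eta+\phi(\gamma)=\kappa\log\gamma$.

\emph{Step 2: the term $Q_i$.} We claim that
\begin{equation}\label{Qbound}
Q_i\le\int_1^\infty\big(u-C(\tau)-\alpha(\tau)\big)^+\dtau+\sum_{n=g+1}^N\omega(\ell_n)(d_n-\kappa\ell_n)^+.
\end{equation}
The integrand of $Q_i$ vanishes where $\beta(\tau)=0$. Elsewhere $\beta(\tau)$ is attained by an active channel $j$. If $g_j\le g$, then $\ell_{g_j}\le1$, and the monotonicity of $\alpha$ gives $\beta(\tau)\le1-\alpha(\tau)$. If $g_j=n>g$, then Lemma~\ref{structure}(c) shows that $\tau$ lies in
\[
I_n:=\{\tau:\ell_n<\tau<(\ell_n+d_n)/\gamma\},
\]
and $\beta(\tau)\le\ell_n-\kappa\tau=1-\alpha(\tau)+(\ell_n-1+\epsilon(\tau))$. Thus, for all $\tau>1$,
\[
\big(\beta(\tau)-b_i-C(\tau)\big)^+\le\big(u-C(\tau)-\alpha(\tau)\big)^++\sum_{n=g+1}^N\big(\ell_n-1+\epsilon(\tau)\big)\ind_{I_n}(\tau).
\]

Consider a nonempty $I_n$, and write $\ell=\ell_n\ge1$ and $d=d_n<1$. Then $\ell+d>\gamma\ell$ and
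\[
\int_{I_n}\frac{d\tau}{\tau^2}=\frac{d-\kappa\ell}{\ell(\ell+d)}.
\]
So (\ref{Qbound}) follows once we check that
\[
\frac{\ell-1+\epsilon(\tau)}{\ell+d}\le\ell\,\omega(\ell)\qquad\text{for }\tau\in I_n.
\]
There are three cases.
\begin{itemize}
\item If $\ell\le2$ and $\ell+d\le2\gamma$, then $\epsilon=0$ on $I_n$, and the left side is at most $\ell-1$.
\item If $\ell\le2$ and $\ell+d>2\gamma$, then $\ell-1>2\kappa\ge\epsilon(\tau)$ and $\ell+d>2$. Again the left side is at most $\ell-1$.
\item If $\ell>2$, then $\ell-1+\epsilon(\tau)\le\gamma(\ell-1)$, and the left side is at most $(\ell-1)/\ell$.
\end{itemize}

\emph{Step 3: convexity.} By (\ref{simplex})--(\ref{Qbound}), we have $P_i+Q_i\le\kappa\log h+\Phi(d_{g+1},\ldots,d_{N+1})$, where
\begin{align*}
\Phi:={}&\int_1^\infty\Big(u-\sum_{n=g+1}^{N+1}d_n\ind_{\{\tau<\ell_n\}}-\alpha(\tau)\Big)^+\dtau\\
&+\sum_{n=g+1}^N\omega(\ell_n)(d_n-\kappa\ell_n)^++\frac\kappa2\sum_{n=g+1}^{N+1}d_n\ind_{\{\ell_n>2\}}.
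\end{align*}
Keep $u$ and the $\ell_n$ fixed, and regard the $d_n$ as variables. Then $\Phi$ is convex, so its maximum over the simplex $\{d_n\ge0,\ \sum_nd_n\le u\}$ is attained at a vertex. At the origin, $\Phi=F(u,1)$. At the vertex with $d_n=u$, we have $\Phi=F(u,\ell_n)$. By Lemma~\ref{scalar}, each of these values is at most $-\kappa\log(1-u)=-\kappa\log b_i$.

This proves (\ref{one}). Summing over the channels gives (\ref{goal}), that is, $H_O\le\gamma H_G$.

\end{document}
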